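\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\bar x}
\newcommand{\bz}{\bar\zeta}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Triality for Sums of Fourth-Order Polynomial
and Log-Sum-Exp Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \
This paper gives a short proof of the triality theorem of Chen and Gao and
corrects one of its clauses. Two one-line inequalities between the values of
the primal and dual functions replace the spectral comparison of their Hessians.
The min-max duality, the double-max duality, the double-min duality in equal
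dimensions and the saddle point assertions are all proved without a
nondegeneracy assumption. In unequal dimensions, the double-min duality always
holds on an explicit submanifold, and at nondegenerate points it holds on an
affine subspace, as originally stated. Two examples show that the affine
statement can be false at degenerate points.

\section{Introduction}

We study the critical points of the nonconvex problem
\[
(\mathcal P):\qquad \min_{x\in\R^n}\ \Pi(x)=\tfrac12x^TAx-f^Tx+T(x)+W(x),
\]
where
\[
T(x)=\frac1\beta\log\Big[1+\sum_{i=1}^p
 \exp\big(\beta(\tfrac12x^TQ_ix+d_i)\big)\Big],\qquad
W(x)=\sum_{j=1}^r\frac{\alpha_j}{2}\big(\tfrac12x^TB_jx+c_j\big)^2 .
\]
The matrices $A,Q_i,B_j$ are real and symmetric, $f\in\R^n$, $c_j,d_i\in\R$,
$\alpha_j,\beta>0$, and $m=p+r\ge1$.

Canonical duality, which goes back to Gao and Strang \cite{GS,Gao}, attaches to
$\Pi$ a dual function $\Pi^d$ of $m$ variables. The Triality Theorem of Chen and
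Gao \cite[Section 3]{CG} relates the extrema of the two functions. Its proof
compares their Hessians by means of a singular value decomposition, a
block-matrix lemma and two further lemmas whose proofs are omitted. For related
problems, Gao and Wu \cite{GW} and Morales-Silva and Gao \cite{MG} also use
matrix decompositions, and they assume that the Hessian of $\Pi$ is nonsingular.
Z\u alinescu \cite{Z} pointed out gaps in this literature and gave a rigorous
general treatment, based on comparing the spectra of two operators $HH^*$ and
$H^*H$. However, a comparison of Hessians cannot decide whether a point with a
singular semidefinite Hessian is an extremum, and the theorem of \cite{CG}
allows such points.

Our aim is to prove the theorem by comparing function values. In the relevant
region, $\Pi$ and $\Pi^d$ are the two partial maxima of a single function. This
fact is known \cite[(5), (11)]{Z}. It is the mechanism behind the dualities of
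Toland \cite{T} and Auchmuty \cite{A} and Gao's bi-duality \cite{Gao}, and our
double-max argument is, up to sign, the usual transfer of local minimizers in
d.c.\ programming \cite{PL}. The min-max argument is the classical one
\cite{GS}. What we add is that the same inequalities, together with the inverse
function theorem, give the double-min duality as well, degenerate points included.

One clause of the theorem in \cite{CG} cannot be proved as printed. For $m\ne n$
it asserts minimality on an affine subspace, and we show that this can fail. We
prove that clause under the nonsingularity assumption of \cite{GW,MG}, and we
prove it unconditionally with a submanifold of the same dimension in place of
the subspace. All other assertions are proved with no added hypothesis.

Section 2 sets up the dual problem, Section 3 contains the theorem and its proof,
and Section 4 gives the two counterexamples. Section 5 concludes.

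\section{Canonical dual problem and critical pairs}

Write $C_1,\dots,C_m$ for $Q_1,\dots,Q_p,B_1,\dots,B_r$, and let
$\xi(x)=(\frac12x^TC_kx)_{k=1}^m$. Then $T+W=V\circ\xi$ for the convex function
\[
V(y)=\frac1\beta\log\Big[1+\sum_{i=1}^pe^{\beta(y_i+d_i)}\Big]
+\sum_{j=1}^r\frac{\alpha_j}2(y_{p+j}+c_j)^2 .
\]
For $\zeta=(\tau,\sigma)\in\R^p\times\R^r$ put $\tau_0=1-\sum_{i=1}^p\tau_i$.
On the open set $\Omega=\{\zeta:\tau_0,\dots,\tau_p>0\}$ the conjugate of $V$ is
\[
V^*(\zeta)=\frac1\beta\sum_{i=0}^p\tau_i\log\tau_i-d^T\tau
+\sum_{j=1}^r\frac{\sigma_j^2}{2\alpha_j}-c^T\sigma .
\]
Direct differentiation shows that $\nabla V:\R^m\to\Omega$ and $\nabla V^*$ are
mutually inverse, and that $\nabla^2V^*\succ0$. The total complementary function is
\[
\Xi(x,\zeta)=\tfrac12x^TG(\zeta)x-f^Tx-V^*(\zeta),\qquad
G(\zeta)=A+\sum_{k=1}^m\zeta_kC_k .
\]
Let $\cS_a=\{\zeta\in\Omega:\det G(\zeta)\neq0\}$. For $x\in\R^n$ and
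$\zeta\in\cS_a$, the stationary points of $\Xi(x,\cdot)$ and $\Xi(\cdot,\zeta)$
are given by the smooth maps
\[
Z(x)=\nabla V(\xi(x)),\qquad X(\zeta)=G(\zeta)^{-1}f .
\]
Fenchel's inequality and its equality case say that
\begin{equation}\label{primal}
\Pi(x)=\Xi(x,Z(x))=\max_{\zeta\in\Omega}\Xi(x,\zeta).
\end{equation}
The canonical dual function is defined on $\cS_a$ by
\[
\Pi^d(\zeta)=\Xi(X(\zeta),\zeta)=-\tfrac12f^TG(\zeta)^{-1}f-V^*(\zeta).
\]
By stationarity, the derivatives of $Z$ and $X$ drop out when we differentiate
these expressions. Using $\xi=\nabla V^*\circ Z$, we get
\begin{equation}\label{grad}
\nabla\Pi(x)=G(Z(x))x-f,\qquad
\nabla\Pi^d(\zeta)=\nabla V^*\big(Z(X(\zeta))\big)-\nabla V^*(\zeta).
\end{equation}

\begin{theorem}[Complementary-dual principle \cite{Gao}]\label{pair}
Let $\bz\in\cS_a$ be a critical point of $\Pi^d$ and let $\bx=X(\bz)$. Then
$Z(\bx)=\bz$, $\nabla\Pi(\bx)=0$ and $\Pi(\bx)=\Pi^d(\bz)$.
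\end{theorem}

\begin{proof}
As $\nabla V^*$ is injective, \eqref{grad} gives $Z(\bx)=\bz$. Hence
$\nabla\Pi(\bx)=G(\bz)\bx-f=0$, and both values equal $\Xi(\bx,\bz)$.
\end{proof}

\section{Triality theory}

Fix $(\bx,\bz)$ as in Theorem \ref{pair}, and consider the open sets
\[
\cS_a^+=\{\zeta\in\Omega:G(\zeta)\succ0\},\qquad
\cS_a^-=\{\zeta\in\Omega:G(\zeta)\prec0\}.
\]
The value $\Pi^d(\zeta)$ is the minimum of the quadratic $\Xi(\cdot,\zeta)$ if
$\zeta\in\cS_a^+$, and its maximum if $\zeta\in\cS_a^-$. With \eqref{primal},
this gives the two inequalities on which the proof rests:
\begin{align}
\Pi^d(\zeta)=\Xi(X(\zeta),\zeta)&\le\Pi(X(\zeta))
 &&\text{if }\zeta\in\cS_a,\label{K1}\\
\Pi(x)=\Xi(x,Z(x))&\le\Pi^d(Z(x))
 &&\text{if }Z(x)\in\cS_a^-.\label{K2}
\end{align}
When $\bz\in\cS_a^-$, they hold for all $\zeta$ near $\bz$ and all $x$ near $\bx$.

Introduce the Jacobians $L=X'(\bz)\in\R^{n\times m}$ and
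$P=Z'(\bx)\in\R^{m\times n}$. Near $\bx$, the first formula in \eqref{grad} reads
$\nabla\Pi(x)=G(Z(x))\,[x-X(Z(x))]$, and the bracket vanishes at $\bx$. So the
chain rule gives
\begin{equation}\label{hess}
\nabla^2\Pi(\bx)=G(\bz)(I-LP),\qquad
\nabla^2\Pi^d(\bz)=-\nabla^2V^*(\bz)(I-PL).
\end{equation}
Since $\det(I-LP)=\det(I-PL)$, one Hessian is nonsingular exactly when the other
is. In that case we call the pair \emph{nondegenerate}. A \emph{saddle point} is
a critical point that is neither a local minimizer nor a local maximizer.

We use two lemmas. The second serves only for the saddle point assertions.

\begin{lemma}\label{rank}
Let $\bz\in\cS_a^-$. If $\bz$ is a local minimizer of $\Pi^d$, then $L$ is
injective, so $m\le n$. If $\bx$ is a local minimizer of $\Pi$, then $P$ is
injective, so $n\le m$.
\end{lemma}

\begin{proof}
If $Lv=0$ with $v\ne0$, then \eqref{hess} gives
$v^T\nabla^2\Pi^d(\bz)v=-v^T\nabla^2V^*(\bz)v<0$. If $Pu=0$ with $u\neq0$, it gives
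$u^T\nabla^2\Pi(\bx)u=u^TG(\bz)u<0$.
\end{proof}

\begin{lemma}\label{const}
Let $\bz\in\cS_a^-$. Then $\Pi$ is not constant near $\bx$, and $\Pi^d$ is not
constant near $\bz$.
\end{lemma}

\begin{proof}
If the analytic function $\Pi$ is constant near $\bx$, it is constant on $\R^n$.
Then $f=-\nabla\Pi(0)=0$, so $\bx=0$. As $Z$ is even, $P=0$, contrary to Lemma
\ref{rank}.

On the line $\zeta=\bz+te_1$, diagonalizing $C_1$ with respect to $-G(\bz)\succ0$
writes $-\frac12f^TG(\zeta)^{-1}f$ as $\sum_jw_j/(1-b_jt)$. Its second derivative
is thus a rational function that is $O(|t|^{-3})$ at infinity. The second
derivative of $V^*$ on this line is $1/\alpha_1$ if $p=0$, and
$(\bar\tau_0+\bar\tau_1)/[\beta(\bar\tau_0-t)(\bar\tau_1+t)]$ otherwise. Neither
of these rational functions is $O(|t|^{-3})$, so the two second derivatives
cannot agree on an interval.
\end{proof}

\begin{theorem}[Triality theorem]\label{main}
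Let $\bz$ be a critical point of $\Pi^d$ and let $\bx=G(\bz)^{-1}f$. Below,
$\cX_0\subset\R^n$ and $\cS_0\subset\cS_a^-$ denote suitable open neighborhoods
of $\bx$ and $\bz$, which can be taken arbitrarily small.
\begin{enumerate}
\item If $\bz\in\cS_a^+$, then
\[
\Pi(\bx)=\min_{\R^n}\Pi=\max_{\cS_a^+}\Pi^d=\Pi^d(\bz).
\]
\item Let $\bz\in\cS_a^-$. If $\bx$ is a local maximizer of $\Pi$ or $\bz$ is a
local maximizer of $\Pi^d$, then
\[
\Pi(\bx)=\max_{\cX_0}\Pi=\max_{\cS_0}\Pi^d=\Pi^d(\bz).
\]
\item Let $\bz\in\cS_a^-$.
\begin{enumerate}
\item If $m=n$, and $\bx$ is a local minimizer of $\Pi$ or $\bz$ is a local
minimizer of $\Pi^d$, then
\[
\Pi(\bx)=\min_{\cX_0}\Pi=\min_{\cS_0}\Pi^d=\Pi^d(\bz).
\]
\item If $m<n$ and $\bz$ is a local minimizer of $\Pi^d$, then $\bx$ is a saddle
point of $\Pi$, the set $X(\cS_0)$ is an $m$-dimensional submanifold, and
\begin{equation}\label{b}
\Pi(\bx)=\min_{X(\cS_0)}\Pi=\min_{\cS_0}\Pi^d=\Pi^d(\bz).
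\end{equation}
\item If $m>n$ and $\bx$ is a local minimizer of $\Pi$, then $\bz$ is a saddle
point of $\Pi^d$, the set $Z(\cX_0)$ is an $n$-dimensional submanifold, and
\begin{equation}\label{c}
\Pi(\bx)=\min_{\cX_0}\Pi=\min_{Z(\cX_0)}\Pi^d=\Pi^d(\bz).
\end{equation}
\item If the pair is nondegenerate, then $X(\cS_0)$ may be replaced in {\rm(b)} by
$\cX_0\cap(\bx+L\R^m)$, and $Z(\cX_0)$ may be replaced in {\rm(c)} by
$\cS_0\cap(\bz+P\R^n)$. These affine subspaces have dimensions $m$ and $n$,
respectively.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=\Pi(\bx)=\Pi^d(\bz)$.
\begin{enumerate}
\item For all $x\in\R^n$ and $\zeta\in\cS_a^+$ we have
$\Pi^d(\zeta)\le\Xi(x,\zeta)\le\Pi(x)$, with equality at $(\bx,\bz)$.

\item If $\bx$ is a local maximizer, then \eqref{K1} and the continuity of $X$
give $\Pi^d(\zeta)\le\Pi(X(\zeta))\le\mu$ near $\bz$. If $\bz$ is a local
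maximizer, then \eqref{K2} and the continuity of $Z$ give
$\Pi(x)\le\Pi^d(Z(x))\le\mu$ near $\bx$.

\item If $\bz$ is a local minimizer, then \eqref{K1} gives
$\Pi(X(\zeta))\ge\Pi^d(\zeta)\ge\mu$ on a small $\cS_0$, which is \eqref{b}. By
Lemma \ref{rank} and the inverse function theorem, $X$ embeds a small $\cS_0$ as
an $m$-dimensional submanifold of $\R^n$. If $\bx$ is a local minimizer, then
\eqref{K2} gives $\Pi^d(Z(x))\ge\Pi(x)\ge\mu$ on a small $\cX_0$, which is
\eqref{c}. By the same lemma, $Z$ embeds a small $\cX_0$ as an $n$-dimensional
submanifold of $\cS_a^-$.
\begin{enumerate}
\item When $m=n$ these submanifolds are open sets, so \eqref{b} or \eqref{c} is
the assertion.
\item Since $m<n$, Lemma \ref{rank} shows that $\bx$ is not a local minimizer. If
it were a local maximizer, then by part 2 the local minimizer $\bz$ would also be
a local maximizer, contrary to Lemma \ref{const}.
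\item Since $m>n$, Lemma \ref{rank} shows that $\bz$ is not a local minimizer. If
it were a local maximizer, then by part 2 so would be the local minimizer $\bx$,
contrary to Lemma \ref{const}.
\item By \eqref{K1} and \eqref{K2}, the functions $\Pi\circ X-\Pi^d$ and
$\Pi^d\circ Z-\Pi$ have local minima, equal to $0$, at $\bz$ and $\bx$. Taking
Hessians, and using $\nabla\Pi(\bx)=0$ and $\nabla\Pi^d(\bz)=0$, we obtain
\begin{equation}\label{tangent}
L^T\nabla^2\Pi(\bx)L\succeq\nabla^2\Pi^d(\bz),\qquad
P^T\nabla^2\Pi^d(\bz)P\succeq\nabla^2\Pi(\bx).
\end{equation}
In case (b), nondegeneracy gives $\nabla^2\Pi^d(\bz)\succ0$, so
$\theta\mapsto\Pi(\bx+L\theta)$ has zero gradient and positive definite Hessian
at $0$. In case (c) it gives $\nabla^2\Pi(\bx)\succ0$, and the same holds for
$\omega\mapsto\Pi^d(\bz+P\omega)$. The dimensions follow from Lemma
\ref{rank}.\qedhere
\end{enumerate}
\end{enumerate}
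\end{proof}

\begin{remark}
Lemma \ref{rank} and \eqref{tangent} do not use nondegeneracy. They therefore
prove the two lemmas left unproved in \cite{CG}, which assert the existence of
full-rank matrices with $L^T\nabla^2\Pi(\bx)L\succeq0$ in case (b) and
$P^T\nabla^2\Pi^d(\bz)P\succeq0$ in case (c). In \cite{CG}, minimality on the
affine subspaces is inferred from this semidefiniteness alone. Section 4 shows
that this conclusion can fail for every choice of the matrices.
\end{remark}

\begin{remark}
Two conventions of \cite{CG} need comment. First, the dual variable is nominally
confined there to $Z(\R^n)$, and $\xi(\R^n)$ is assumed convex. But $Z(\R^n)$ has
empty interior when $m>n$, and the proofs and examples of \cite{CG} take critical
points and local extrema with respect to all $m$ variables. We do the same, and
we do not need the convexity assumption. Parts 1 and 2 also hold on the smaller
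domain, since it contains $\bz$ and the dual hypothesis of part 2 is used only at
points $Z(x)$.

Second, a footnote in \cite{CG} calls a set a neighborhood of a critical point if
it contains no other critical point. If arbitrary such sets are allowed, then
singletons qualify and all the local equalities reduce to Theorem \ref{pair}. We
use ordinary neighborhoods, as the proof in \cite{CG} does. By \eqref{grad}, $X$
and $Z$ are mutually inverse on the critical points near $\bz$ and $\bx$. Hence
if either point is an isolated critical point, so is the other, and small $\cX_0$
and $\cS_0$ then satisfy the footnote too.
\end{remark}

\section{Examples}

The following examples show that nondegeneracy cannot be dropped from part 3(d).
In both, $p=r=1$, $\beta=1$, the set $\xi(\R^n)$ is convex, and the critical
points considered are isolated.

\subsection*{Example 1 ($m=2$, $n=3$)}
Take $\xi(x)=(2x_1x_2,\,x_3^2)$, $\frac12x^TAx=-\frac12|x|^2-x_1x_2$,
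$f=-(0,1,1)^T$, $d_1=0$, $c_1=-1$ and $\alpha_1=1$. Then
$\xi(\R^3)=\R\times[0,\infty)$ and
\[
\Pi(x)=\log\big(2\cosh(x_1x_2)\big)+\tfrac12(x_3^2-1)^2-\tfrac12|x|^2+x_2+x_3 .
\]
With $s=2\tau-1$, the dual function is
\begin{align*}
\Pi^d(\tau,\sigma)&=\frac1{2(1-s^2)}-\tau\log\tau-(1-\tau)\log(1-\tau)
+\frac1{2(1-2\sigma)}-\frac{\sigma^2}2-\sigma\\
&=1+\log2+\Big(\frac5{12}s^4+O(s^6)\Big)+\Big(\frac32\sigma^2+O(\sigma^3)\Big).
\end{align*}
So $\bz=(\frac12,0)$ is an isolated critical point and a strict local minimizer.
It is interior to $Z(\R^3)=(0,1)\times[-1,\infty)$, and we have $G(\bz)=-I$ and
$\bx=(0,1,1)^T$.

Every two-dimensional affine subspace through $\bx$ contains a line
$\bx+t(a,b,0)^T$ with $(a,b)\ne(0,0)$. On this line,
\[
\Pi-\Pi(\bx)=\log\cosh\big(at(1+bt)\big)-\tfrac12(a^2+b^2)t^2=
\begin{cases}
-\frac12b^2t^2+O(t^3),&b\ne0,\\[2pt]
-\frac1{12}a^4t^4+O(t^6),&b=0,
\end{cases}
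\]
which is negative for small $t\neq0$. Thus $\bx$ is not a local minimizer on any
such subspace, and the affine statement 3(b) of \cite{CG} fails.

\subsection*{Example 2 ($m=2$, $n=1$)}
Take $A=-23$, $f=-24$, $Q_1=-10$, $d_1=5-\log9$, $B_1=1$, $c_1=-\frac12$ and
$\alpha_1=15$. The set $\xi(\R)$ is a ray. For $x>0$ and $y=\frac12(x^2-1)$,
\[
\Pi(x)=-\tfrac{23}2-23y+24\sqrt{1+2y}+\log\big(1+\tfrac19e^{-10y}\big)
+\tfrac{15}2y^2 .
\]
The expansions
\begin{align*}
24\sqrt{1+2y}&=24+24y-12y^2+12y^3-15y^4+O(y^5),\\
\log\big(1+\tfrac19e^{-10y}\big)
&=\log\tfrac{10}9-y+\tfrac92y^2-12y^3+\tfrac{69}4y^4+O(y^5)
\end{align*}
give $\Pi(x)=\Pi(1)+\frac94y^4+O(y^5)$. Hence $\bx=1$ is an isolated critical
point and a strict local minimizer. It corresponds to the critical point
$\bz=(\frac1{10},0)$ of
\[
\Pi^d(\tau,\sigma)=\frac{288}{23+10\tau-\sigma}-\tau\log\tau-(1-\tau)\log(1-\tau)
+(5-\log9)\tau-\frac{\sigma^2}{30}-\frac\sigma2 ,
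\]
and $G(\bz)=-24$. Here $v^T\nabla^2\Pi^d(\bz)v=-(50v_1+3v_2)^2/360$. So $\bz$ is a
strict local maximizer on every line through it, except possibly on
$\zeta(t)=(\frac{1-9t}{10},15t)$. On that line,
\[
\frac{d^2}{dt^2}\Pi^d(\zeta(t))=\frac{24}{(1-t)^3}-\frac9{(1-9t)(1+t)}-15
=-513t^2+O(t^3),
\]
so $\bz$ is a strict local maximizer there as well. Thus the affine statement
3(c) of \cite{CG} fails, although by \eqref{c} the point $\bz$ minimizes $\Pi^d$
on the curve $Z(\cX_0)$.

\section{Conclusions}

The local part of the triality theorem comes from the inequalities
$\Pi^d\le\Pi\circ X$ and $\Pi\le\Pi^d\circ Z$. A local maximum is pulled back
along $X$ or $Z$, which requires only continuity. A local minimum is pushed
forward to the image of $X$ or $Z$, and that image is a full neighborhood when
$m=n$. This explains why the dimensions matter for the double-min duality and
not for the double-max duality. When $m\neq n$ the image is in general curved.
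It may be replaced by its tangent space at nondegenerate pairs, but not always
at degenerate ones.

\end{document}
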